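# Optimal Wall-Clock Time of Decentralized Training on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Local steps, compression and communication-computation overlap all aim to shorten decentralized training. We determine how short it can be made. Consider $n$ agents with $L$-smooth non-convex losses on any undirected network, where each link has its own latency and bandwidth and each agent has its own speed. In high dimension and for small $\varepsilon$, the minimax time to reach an $\varepsilon$-stationary point is

$$\frac{L\Delta}{\varepsilon^2}\Big(\bar\delta+\bar h+\frac{\sigma^2h_{1/2}}{n\varepsilon^2}\Big),$$

up to a factor $O(\log^2n)$ in each direction. Here $\Delta$ is the initial gap and $\sigma^2$ is the gradient variance. The quantities $\bar h$ and $h_{1/2}$ are the power means of orders $1$ and $1/2$ of the gradient computation times. The network enters only through $\bar\delta$, the *average* time to move one model between two agents when nothing else is being sent. The upper bound is attained by Overlapping Multi-Rate SGD (OMSGD), which needs no bound on data heterogeneity. The lower bound holds for all randomized algorithms with arbitrarily encoded messages.

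## 1 Introduction

Large models are often trained on data spread over many machines, and the links between these machines can limit progress as much as their processors do. In decentralized optimization, $n\ge2$ agents communicate with their neighbors in order to solve

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where only agent $i$ can sample stochastic gradients of $f_i$.

Zhou and Pu [1] reduce the cost of communication with Overlapping Local Decentralized SGD (OLDSGD), which exchanges models while local steps are running. Their guarantee deteriorates with the spectral gap and with data heterogeneity. They also observe that stalls remain when speeds are unequal, and that direct overlapping versions of heterogeneity-corrected methods perform poorly. This leads to a basic question: *on a given network, which part of the training time can no algorithm remove?*

We answer it for every undirected network, up to powers of $\log n$. The answer depends on averages over the agents, rather than on the spectral gap, the diameter, the global minimum cut or the slowest machine.

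### 1.1 Related work

#### 1.1.1 Overlapping and time-optimal methods

Overlap has been combined with local steps in [1, 2, 3]. For gossip methods, nearly optimal non-convex rates are known for the worst graph with a given spectral gap [4, 5].

The closest work is that of Tyurin and Richtárik [6], who allow arbitrary computation times and arbitrary times for sending a vector. For problem (1), their Amelie SGD takes $O(L\Delta/\varepsilon^2)$ steps. Each step costs the *largest* transfer time, plus the *largest* computation time, plus $\sigma^2\bar h/(n\varepsilon^2)$. This is optimal among zero-respecting methods when only $f$ is assumed smooth. We show that all three terms improve when each $f_i$ is smooth, as assumed in [1, 4, 5]. Tyurin [7] derives nearly optimal times under bandwidth constraints in terms of minimum cuts. Our parameter combines latency with bandwidth and averages over pairs of agents.

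OMSGD uses several known devices: aggregation of stale gradients [8], normalized steps [9], transmission of compressed or clipped differences [10, 11], flows over time [12], and linear network codes and their transposes [13, 14, 15].

#### 1.1.2 Lower bounds

The lower bounds in [4, 5, 6, 16] restrict how an algorithm forms its vectors. The unrestricted bit bounds of [17, 18] grow only logarithmically in $1/\varepsilon$ for convex losses. Our hard instance builds on the chain constructions and Bernoulli oracle of [19, 20]. It adds a reusable high-dimensional block, so that every stage requires moving $\Omega(d)$ new bits.

To place this instance in a network, we adapt the cut-matching game [21] with an entropy potential [22]. Lower bounds combining latency and bandwidth were developed for message delivery in [23].

### 1.2 Main contributions

- **Algorithm.** OMSGD overlaps downloading, computing and uploading, with a separate period for each agent. Its running time can be smaller than bounds based on the worst agent by a factor of order $n/\log^2n$.
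- **Matching lower bound.** On every network, no algorithm improves on OMSGD by more than a power of $\log n$. This covers all forms of local steps, compression, coding and asynchrony.
- **Consequences.** In the timing model of [1], the optimal time does not depend on the spectral gap. A heterogeneity bound $\zeta\gg\varepsilon$ helps only by allowing a fraction of order $\varepsilon^2/\zeta^2$ of the agents to be ignored.

## 2 Algorithm design

**Timing model.** Agent $i$ computes one stochastic gradient at a time, at any point it chooses, and each takes time $h_i>0$. All other local computation is free.

Link $e$ has bandwidth $b_e>0$ and latency $\ell_e\ge0$. In each direction, time is divided into slots of length $1/b_e$. A slot carries one bit, which is chosen when the slot starts and delivered $\ell_e$ after it ends. All links and processors work concurrently.

In an *algorithm*, the bits, query points and query times of an agent are arbitrary measurable functions of shared randomness, the bits delivered to it, and its own oracle answers. The algorithm may depend on the network and the problem parameters. At a fixed time, one designated agent outputs a point $\hat x$.

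**Definition 2.1 (transfer time).** For distributions $\mu,\nu$ on the agents, $\delta(\mu,\nu)$ is the least $t\ge0$ for which there is a distribution over walks such that:

1. the walk starts with law $\mu$ and ends with law $\nu$;
2. its total latency is always at most $t$;
3. in expectation, it crosses each link $e$ at most $tb_e/d$ times in each direction.

We identify an agent with its point mass. Thus $\delta(i,j)$ measures the time to move $d$ bits from $i$ to $j$, split over any number of routes. Put

$$\bar\delta=\frac1{n^2}\sum_{i,j}\delta(i,j),\qquad \bar h=\frac1n\sum_ih_i,\qquad h_{1/2}=\Big(\frac1n\sum_i\sqrt{h_i}\Big)^2,$$

$$\theta=\bar\delta+\bar h+\frac{\sigma^2h_{1/2}}{n\varepsilon^2},\qquad N=\frac{L\Delta}{\varepsilon^2}.$$

**Periods.** Choose an agent $o$, called the hub, with $\frac1n\sum_i\delta(o,i)\le\bar\delta$. With $\gamma=O(\log^2n)$ from Lemma A.2, let

$$u_i=\gamma\,\delta(o,i)+h_i+\frac{800\,\sigma^2\sqrt{h_ih_{1/2}}}{n\varepsilon^2},\qquad \bar u=\frac1n\sum_iu_i.$$

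*Tick* $k$ occurs at time $k\bar u$. The period $P_i$ of agent $i$ is the least $P\in\{1,2,4,\dots\}$ with $P\bar u\ge u_i$. Its batch size is $B_i=\lfloor P_i\bar u/h_i\rfloor$, which is at least $u_i/(2h_i)$. Consequently,

$$P_i\le2n,\qquad\frac1n\sum_iP_i\le3,\qquad\frac1{n^2}\sum_i\frac{\sigma^2}{B_i}\le\Big(\frac\varepsilon{20}\Big)^2.\tag2$$

Write $[v]_s$ for a nearest point to $v$ in $(s/\sqrt d)\mathbb Z^d$, so that $\|[v]_s-v\|\le s/2$. Let $\mathrm{clip}_R$ be the projection onto the ball of radius $R$ about the origin.

> **Algorithm 1: Overlapping Multi-Rate SGD (OMSGD)**
>
> **Parameters:** $\alpha=\varepsilon/(100L)$, $K=\lceil1000N\rceil$, $R=4n^2\varepsilon$, and $\rho_k=\min\{1,\max\{k,0\}/K\}$.
>
> **Initialize:** $x^k=0$ for $k\le K$, and $m_i^r=0$ for $r\le0$.
>
> **For** each period $P$ and each $r\ge1$, concurrently, the agents with $P_i=P$ do the following.
>
> 1. *From tick $rP$ to $(r+1)P$:* receive $[x^{rP}]_\alpha-[x^{(r-1)P}]_\alpha$ from the hub.
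> 2. *From tick $(r+1)P$ to $(r+2)P$:* let $g_i^r$ be $\rho_{rP}$ times the mean of $B_i$ stochastic gradients at $[x^{rP}]_\alpha$. Set $m_i^r=m_i^{r-1}+[\mathrm{clip}_R(g_i^r-m_i^{r-1})]_{\varepsilon/100}$.
> 3. *From tick $(r+2)P$ to $(r+3)P$:* deliver $\sum_{i:P_i=P}(m_i^r-m_i^{r-1})$ to the hub.
>
> **At ticks** $k=K,\dots,2K-1$, the hub performs update (3).
>
> **Return** a uniformly random one of $x^K,\dots,x^{2K-1}$.

The hub's update is

$$x^{k+1}=x^k-\alpha\frac{G^k}{\|G^k\|},\qquad G^k=\frac1n\sum_im_i^{r_i(k)},\qquad r_i(k)=\lfloor k/P_i\rfloor-3.\tag3$$

If $G^k=0$, any unit direction may be used. The factor $\rho_k$ introduces the initial gradients gradually, so no long first message is needed.

The main property of (3) is that the model moves by at most $\alpha$ per tick. Staleness at agent $i$ therefore contributes $O(L\alpha P_i/n)$ to the error of $G^k$, and only the mean period matters. Every agent keeps weight $1/n$ however rarely it reports, so unequal data cause no bias.

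## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1.** The network is a connected simple undirected graph with the timing model of Section 2.

**Assumption 3.2.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.3.** Each query uses a fresh sample and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$.

**Assumption 3.4.** We have $f(0)-\inf f\le\Delta$ and $\|\nabla f_i(0)\|^2\le2L\Delta$ for all $i$.

Assumption 3.4 holds, for example, if $f_i(0)-\inf f_i\le\Delta$ for all $i$.

Let $T^*$ be the infimum of the running times of algorithms that guarantee $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on all such instances on the given network. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ denotes a sufficiently large universal constant.

### 3.2 Convergence of OMSGD

**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold, with $N\ge1$ and $d\ge n^4$. Then OMSGD achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ within time*

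$$2K\bar u\ \lesssim\ \frac{L\Delta}{\varepsilon^2}\Big(\bar\delta\log^2n+\bar h+\frac{\sigma^2h_{1/2}}{n\varepsilon^2}\Big).$$

### 3.3 Optimality of OMSGD

The lower bound requires

$$N\ge Cn^2,\qquad d\ge\max\Big\{n^4,\ CN\log\frac{nN\theta}{\min_ih_i}\Big\}.\tag4$$

Since $\theta$ grows at most linearly with $d$, the second condition holds for all large $d$.

**Theorem 3.6.** *On every network satisfying Assumption 3.1 and (4),*

$$\frac{N\theta}{\log^2n}\ \lesssim\ T^*\ \lesssim\ N\theta\log^2n.$$

A reduction across one cut would not suffice to prove this. In a star, a balanced cut contains $\Omega(n)$ links, yet $\bar\delta$ is governed by the bandwidth of a single link. Our instance instead forces some *individual* agent to collect $\Omega(d)$ bits at every stage.

In the timing model of [1], a gradient takes one unit of time and a model crosses a link in $c$ units. With a constant number of bits per coordinate, we obtain the following case.

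**Corollary 3.7.** *Let $h_i=1$, $\ell_e=0$ and $d/b_e=c$, on a connected graph of maximum degree $O(1)$. Under (4),*

$$N\Big(1+c+\frac{\sigma^2}{n\varepsilon^2}\Big)\lesssim T^*\lesssim N\Big(1+c\log^2n+\frac{\sigma^2}{n\varepsilon^2}\Big).$$

Next, let $T^*_\zeta$ be the minimax time under the additional heterogeneity bound

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\quad\text{for all }x.\tag5$$

For a set $S$ of agents, define $\theta(S)$ like $\theta$, with averages over $S$ and with $|S|$ in place of $n$. Transfers may still use the whole network. Let $\theta_\beta=\min\{\theta(S):|S|\ge(1-\beta)n\}$.

**Corollary 3.8.** *Under (4), if $\zeta\ge C\varepsilon$, then*

$$\frac{N\,\theta_{C\varepsilon^2/\zeta^2}}{\log^2n}\lesssim T^*_\zeta\lesssim N\,\theta_{\varepsilon^2/(400\zeta^2)}\log^2n.$$

**Remark 3.9.** Up to logarithms, communication can be hidden behind computation exactly when $\bar\delta\lesssim\bar h+\sigma^2h_{1/2}/(n\varepsilon^2)$. Beyond this threshold, no combination of local steps and compression hides it in the worst case.

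## 4 Runtime Comparison

Table 1 evaluates $\bar\delta$ when every link has latency $\ell$ and $d/b_e=c$. The lower estimates follow from distances and degrees. The upper estimates use shortest paths and, inside a clique, all routes with at most two links.

*Table 1: Mean and largest transfer times, up to constants.*

| Network | $\bar\delta$ | $\max_{i,j}\delta(i,j)$ |
|---|---|---|
| Ring | $n\ell+c$ | $n\ell+c$ |
| Square torus | $\sqrt n\,\ell+c$ | $\sqrt n\,\ell+c$ |
| Star | $\ell+c$ | $\ell+c$ |
| Clique | $\ell+c/n$ | $\ell+c/n$ |
| Clique with one pendant agent | $\ell+c/n$ | $\ell+c$ |
| Clique with a path of $\sqrt n$ agents attached | $\ell+c/\sqrt n$ | $\sqrt n\,\ell+c$ |

The last two rows show a polynomial gain over methods that exchange a model with every agent at every step. A similar gain holds for computation. If one agent has $h_i=n^2$ and the others have $h_i=1$, then $\max_ih_i=n^2$, $\bar h\asymp n$ and $h_{1/2}\asymp1$. Both computation terms then improve on those of [6] by a factor of order $n$.

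For OLDSGD, the step-size condition in [1] yields a time guarantee of order at least $(1+c)N/(1-\lambda_2^2)$, where $\lambda_2$ is the second largest eigenvalue modulus of the mixing matrix. On a ring this is at least of order $n^2(1+c)N$, compared with $(1+c\log^2n)N$ in Corollary 3.7. The guarantees in [1, 6] control $\mathbb E\|\nabla f\|^2$, whereas ours controls $\mathbb E\|\nabla f\|$. Our lower bound applies to both criteria.

## 5 Conclusion

The optimal wall-clock time of smooth non-convex decentralized training is determined, up to powers of $\log n$, by the three averages $\bar\delta$, $\bar h$ and $h_{1/2}$. The exact logarithms, asymmetric links, low dimension and nearly identical data ($\zeta\lesssim\varepsilon$) are not settled here. OMSGD establishes what is achievable: it uses knowledge of the network and free encoding and decoding, and we make no empirical claims for it.

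## A Iteration Runtime Analysis

**Lemma A.1 (transfer times).**

1. *$\delta$ is symmetric and satisfies the triangle inequality.*
2. *For convex weights $\lambda_a$, we have $\delta(\sum_a\lambda_a\mu_a,\sum_a\lambda_a\nu_a)\le\max_a\delta(\mu_a,\nu_a)$.*
3. *If $\delta(i,\mu)\le t$, $\delta(j,\nu)\le t$ and $\mathrm{TV}(\mu,\nu)\le1/2$, then $\delta(i,j)\le4t$.*

*Proof.* For the first two claims, reverse, concatenate or mix the walks. For the third, let $\omega$ be $\min(\mu,\nu)$ normalized to mass one, so that $\omega\le2\mu$ and $\omega\le 2\nu$. Reweighting the walks by their endpoints gives $\delta(i,\omega)\le2t$ and $\delta(j,\omega)\le2t$. ∎

Erasing loops shows that simple paths suffice in Definition 2.1. In particular, the minimum there is attained.

Let $\mathcal Z=\{v\in\mathbb Z^d:\|v\|\le401n^3\sqrt d\}$.

**Lemma A.2 (multicast and summation).** *Let $d\ge n^4$. There is $\gamma\lesssim\log^2n$ such that the network supports $\lceil2\log_2(4n)\rceil$ concurrent streams with the following property. Suppose $t>0$ and $\delta(o,i)\le t$ for all $i\in S$. In any time window of length $\gamma t$, a stream can do either of the following:*

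- *(a) send a vector of $\mathcal Z$ from $o$ to every agent of $S$;*
- *(b) deliver to $o$ the sum of integer vectors held by the agents of $S$, provided the sum lies in $\mathcal Z$.*

*Proof.* **Encoding.** Let $D=n^3$. Vectors in $\mathcal Z-\mathcal Z$ have $\ell_1$-norm at most $802n^3d$, so there are at most $(Cn^3)^d$ of them. Take the least prime $p$ with $p>802n^3\sqrt d$ and $p^D>(Cn^3)^d$. Bertrand's postulate and $d\ge n^4$ give $D\log p\lesssim d\log n$.

Each nonzero vector in $\mathcal Z-\mathcal Z$ is nonzero modulo $p$. A uniformly random $H\in\mathbb F_p^{D\times d}$ maps it to zero with probability $p^{-D}$. Hence some $H$ is injective on $\mathcal Z$. By linearity, it suffices to multicast and sum vectors in $\mathbb F_p^D$.

Group the slots of each link into frames of $q=\lceil2\log_2(4n)\rceil\lceil\log_2p\rceil$ bits. Each frame carries one symbol for each stream. Put $\kappa=\max\{1,qD/d\}\lesssim\log^2n$ and $\gamma=7\kappa$.

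**Flow.** Form a finite acyclic graph for the window. Its vertices are pairs (agent, time), taken at the window's endpoints and at frame starts and deliveries. Each frame sent and delivered within the window gives one unit edge. Consecutive vertices of the same agent are joined by $D$ unit edges, which represent memory. We claim that there is a flow of value $D$ from $(o,\text{start})$ to $(i,\text{end})$ for each $i\in S$.

Take a random simple path witnessing $\delta(o,i)\le t$. With probability at least $1/2$, it avoids all links with $tb_e/d<1/(2n^2)$. Condition on this event. The path now uses each directed link with probability at most $2tb_e/d$. On every link it uses, a frame lasts $q/b_e\le2\kappa t/n$.

Inject $D$ units of fluid at a constant rate for time $2\kappa t$, and route them according to this path distribution. Give link $e$ a fixed delay of $\ell_e+2q/b_e$. Fluid then enters $e$ at rate at most $Db_e/(\kappa d)\le b_e/q$.

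Thus the fluid arriving during one frame fits in the next frame. Waiting at the receiver realizes the fixed delay. All fluid reaches $i$ within time $2\kappa t+t+4\kappa t\le\gamma t$, which proves the claim. Reversing the random path likewise gives a flow of value $D$ from $(i,\text{start})$ to $(o,\text{end})$.

**Coding.** We use the linear multicast theorem [13, 14]. In an acyclic graph with unit edges, suppose the maximum flow from a source to each sink is at least $D$, and $p$ exceeds the number of sinks. Then an $\mathbb F_p$-linear code delivers the same $D$ source symbols to every sink. This proves (a).

For (b), apply the theorem to the reversed graph. The linear map from the hub's input to each sink's output is the identity. Transposing every local map gives a code on the original graph, in which the map from each agent's input to the hub's output is the identity. By linearity, the hub obtains the sum. ∎

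Algorithm 1 has at most $\log_2(4n)$ distinct periods, each using two streams. In grid units, a downloaded vector has norm at most $(P+1)\sqrt d$, and each uploaded increment has norm at most $401n^2\sqrt d$. So all downloads and uploaded sums lie in $\mathcal Z$. Lemma A.2 with $t=P\bar u/\gamma$ shows that steps 1 and 3 finish on time. Step 2 does so by the choice of $B_i$.

## B Theoretical Convergence of OMSGD

### B.1 Notation

Define

$$v_i(k)=\rho_k\nabla f_i(x^k),\qquad\mu_i^r=\rho_{rP_i}\nabla f_i([x^{rP_i}]_\alpha),\qquad\nu_i^r=g_i^r-\mu_i^r,$$

with $g_i^r=\mu_i^r=0$ for $r\le0$. Since $\sqrt{2L\Delta}/K\le L\alpha$, for all integers $k,r$ in range we have

$$\|v_i(k+1)-v_i(k)\|\le L\alpha,\qquad\|\mu_i^r-v_i(rP_i)\|\le L\alpha.\tag6$$

Let $A=n\varepsilon/20$. By (2) and (6),

$$\|\mu_i^r-\mu_i^{r-1}\|\le(2n+2)L\alpha\le A.$$

Conditionally on the past, $\nu_i^r$ has mean zero and second moment at most $\sigma^2/B_i\le A^2$.

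### B.2 Convergence analysis

**Lemma B.1 (clipping error).** *For every agent $i$ and every $\bar r\ge1$,*

$$\frac1{\bar r}\sum_{r=1}^{\bar r}\mathbb E\|m_i^r-g_i^r\|\le0.03\,\varepsilon.$$

*Proof.* Drop the index $i$, and put $W_r=(\|g^r-m^{r-1}\|-R)_+$. Then $\|m^r-g^r\|\le W_r+\varepsilon/100$. Define

$$Y_0=0,\qquad Y_r=(Y_{r-1}+2\|\nu^r\|-R/8)_+.$$

We show by induction that $W_r\le Y_r$ and $\|m^r-\mu^r\|\le Y_r+R/4$. The second bound holds for $r=0$. If it holds for $r-1$, then $R\ge32A$ gives

$$W_r\le(Y_{r-1}+R/4+A+\|\nu^r\|-R)_+\le\min\{Y_r,\ Y_{r-1}+\|\nu^r\|\}.$$

Therefore $\|m^r-\mu^r\|\le Y_{r-1}+2\|\nu^r\|+\varepsilon/100\le Y_r+R/4$.

As in Kingman's queueing bound [24], we use $Y_r^2+(R/4)Y_r\le(Y_{r-1}+2\|\nu^r\|)^2$. Taking expectations gives

$$\mathbb EY_r^2+\tfrac R4\,\mathbb EY_r\le\mathbb EY_{r-1}^2+4A\,\mathbb EY_{r-1}+4A^2.$$

Sum over $r$ and use $R/4-4A\ge R/8$. The average of $\mathbb EY_r$ is at most $32A^2/R=0.02\,\varepsilon$. ∎

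**Lemma B.2 (tracking error).**

$$\frac1K\sum_{k=K}^{2K-1}\mathbb E\|G^k-\nabla f(x^k)\|\le0.24\,\varepsilon.$$

*Proof.* With $r=r_i(k)$, write

$$m_i^r-\nabla f_i(x^k)=(m_i^r-g_i^r)+\nu_i^r+(\mu_i^r-v_i(k)).$$

Each index $r$ is used for at most $P_i$ ticks, and $r\le2K/P_i$. By Lemma B.1, the first term contributes at most $0.06\,\varepsilon$.

The schedule is deterministic. Ordered by their starting times, the errors of individual samples are martingale differences. The vectors $\nu_i^{r_i(k)}$ are therefore orthogonal in expectation, and by (2) their average contributes at most $0.05\,\varepsilon$.

Finally, $0\le k-rP_i<4P_i$. By (6), the third term has norm at most $(4P_i+1)L\alpha$. Its average over $i$ is at most $13L\alpha=0.13\,\varepsilon$. ∎

**Proof of Theorem 3.5.** Smoothness and (3) give

$$f(x^{k+1})\le f(x^k)-\alpha\|\nabla f(x^k)\|+2\alpha\|G^k-\nabla f(x^k)\|+L\alpha^2/2.$$

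Summing and applying Lemma B.2, we obtain

$$\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{\alpha K}+0.48\,\varepsilon+\frac{L\alpha}2\le0.6\,\varepsilon.\tag7$$

The time bound follows from $\bar u\le\gamma\bar\delta+\bar h+800\sigma^2h_{1/2}/(n\varepsilon^2)$. ∎

## C Lower Bound for All Algorithms

### C.1 Notation

For nonempty sets $I,J$ of agents, let $\delta(j,I)$ be the minimum of $\delta(j,\nu)$ over distributions $\nu$ supported on $I$. Define

$$\delta(J,I)=\min_{j\in J}\delta(j,I),\qquad h_J=\min_{j\in J}h_j,\qquad\Lambda=\max_{I,J}\frac{\min\{|I|,|J|\}}n\,\delta(J,I).$$

A large $\delta(J,I)$ means that no agent of $J$ can quickly obtain $d$ bits from $I$, even if all of $I$ cooperates. Shrinking either set cannot decrease $\delta(J,I)$, so $\Lambda$ is attained with $|I|=|J|$.

### C.2 The hard function

A *cutoff on $(a,b)$* is a $C^\infty$ function that equals $1$ on $[0,a]$, equals $0$ on $[b,\infty)$, and has negative derivative on $(a,b)$. Fix cutoffs $\chi$ on $(0.2,0.3)$, $\psi$ on $(0.1,0.4)$, and $\varphi$ on $(0.1,5)$. Let $V(u)=\frac12(\|u\|-2)_+^2$.

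Write $x=(z,y_1,\dots,y_M)$ with $z\in\mathbb R^m$ and $y_j\in\mathbb R^k$. Take unit vectors $a_j\in\mathbb R^m$, called *keys*, and $s_j\in\mathbb R^k$, called *doors*. Put

$$q_j=\chi(\|y_j-s_j\|),\qquad U_j=q_j^2+\sum_{r<j}(1-q_r)^2,\qquad\Gamma_j=\chi(2U_j).$$

The gate $\Gamma_j$ selects the first door that has not been reached. Define $F=F_0+F_1+F_2$, where

$$\begin{aligned}
F_0&=V(z)+\sum_j\big(V(y_j)-\psi(\|y_j-s_j\|)\big),\\
F_1&=-\eta\sum_j\Gamma_j\,\varphi(\|z-a_j\|),\\
F_2&=-\eta\sum_j\Gamma_j\,\chi(\|z-a_j\|)\,\varphi(\|y_j-s_j\|).
\end{aligned}$$

Thus $F_1$ reveals the current key, and $F_2$ reveals the current door to a query that contains this key.

**Lemma C.1.** *There are universal constants $\eta,\varepsilon_0\in(0,1/2]$ and $L_0\ge1$ such that:*

1. *the smoothness constants of $F_0,F_1,F_2$ sum to at most $L_0$;*
2. *$\|\nabla F_1\|+\|\nabla F_2\|\le1$ everywhere, $\nabla F_0(0)=0$, and $F(0)-\inf F\le2M$;*
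3. *if $\|\nabla F(x)\|<\varepsilon_0$, then $\|y_M-s_M\|<1/2$.*

*Proof.* The function $F_0$ is a sum of $O(1)$-smooth functions of separate blocks. The Hessian of $U_j$ is block diagonal with bounded blocks, and $\|\nabla U_j\|^2\lesssim U_j$. Since $U_j\le0.15$ on the support of $\Gamma_j$, this gate has universally bounded gradient and Hessian.

The gates have disjoint supports, because $q_j^2$ and $(1-q_j)^2$ cannot both be at most $0.15$. Hence $F_1$ and $F_2$ take values in $[-\eta,0]$, and their gradients and Hessians are $O(\eta)$. Let

$$c_1=\min\{1,\min_{[0.2,0.3]}|\psi'|\},\qquad c_2=\min_{[0.2,4]}|\varphi'|.$$

Choose $\eta\le1/2$ so that $\|\nabla F_1\|+\|\nabla F_2\|\le c_1/2$, and set $\varepsilon_0=\min\{c_1/2,\eta c_2\}$. The first two claims follow, since $F(0)\le0$ and $F\ge-M-1$.

Suppose $\|\nabla F(x)\|<\varepsilon_0$. Then $\|\nabla F_0(x)\|<c_1$. The $V$ and $\psi$ terms of a block have disjoint supports. So $\|z\|<3$, and for every $j$ we have $\|y_j\|<3$ and $\|y_j-s_j\|\notin[0.2,0.3]$. Each $q_j$ is therefore locally constant, with value $0$ or $1$.

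Suppose some $q_j$ is zero, and take the first such $j$. Near $x$,

$$F=F_0-\eta\varphi(\|z-a_j\|)-\eta\chi(\|z-a_j\|)\varphi(\|y_j-s_j\|).$$

Moving $z$ radially away from $a_j$ decreases none of the terms. If $\|z-a_j\|\ge0.2$, the derivative in this direction is at least $\eta c_2$, a contradiction. Hence $\chi(\|z-a_j\|)=1$.

Now move $y_j$ radially away from $s_j$. Again no term decreases, and $0.3<\|y_j-s_j\|<4$ gives a derivative of at least $\eta c_2$. This is also a contradiction. So every $q_j$ equals $1$, which proves the third claim. ∎

### C.3 Time needed to pass the doors

**Lemma C.2 (information flow).** *Let $j\notin I$, $t_0\ge0$ and $0<t_1\le\delta(j,I)/10$. Fix all randomness in a run except a parameter $a$. Suppose $a$ affects the oracles only through queries started by agents of $I$ at time $t_0$ or later. As $a$ varies, the view of agent $j$ up to time $t_0+t_1$ takes at most $2^{d/10}$ values.*

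*Proof.* A *chain* is a sequence of slots, each delivered to the sender of the next before or when the next starts. A *source* is a slot sent by an agent of $I$ at time $t_0$ or later. Consider chains from a source to a slot delivered to $j$ by time $t_0+t_1$.

Each such chain traces a walk of latency at most $t_1$. Each directed link has at most $t_1b_e$ slots inside the window. If there were $Z>d/10$ slot-disjoint chains, choosing one uniformly would give

$$\delta(j,I)\le\max\{t_1,t_1d/Z\}<10t_1,$$

a contradiction. By Menger's theorem, a fixed set $X$ of at most $d/10$ slots meets all these chains.

Compare two values of $a$ that produce the same bits on $X$. Call a slot *exposed* if it ends a chain that starts at a source and avoids $X$. An unexposed slot outside $X$ is not a source, and its sender has received only unexposed slots. By induction on time, all unexposed slots carry the same bits in the two runs. Agent $j$ receives only unexposed slots up to time $t_0+t_1$, so its view is determined by the bits on $X$. ∎

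**Lemma C.3.** *Assume (4), and let $|I|=|J|=wn\ge1$. The two sets may intersect. Then*

$$T^*\gtrsim N\min\Big\{\theta,\ w\,\delta(J,I)+wh_J+\frac{w^2\sigma^2h_J}{n\varepsilon^2}\Big\}.$$

*The instances used satisfy (5) with $\zeta^2\lesssim\varepsilon^2/w$.*

*Proof.* **The instance.** Consider an algorithm that stops at time $t\le N\theta$. Discard queries that cannot finish by then, and count the output as an unanswered query started at time $t$. There are at most $Q=1+nN\theta/\min_ih_i$ queries. Set

$$g=\frac{2\varepsilon}{\varepsilon_0},\qquad\varrho=\frac{gL_0}{wL},\qquad M=\Big\lfloor\frac\Delta{2g\varrho}\Big\rfloor,\qquad k=\lceil8\log(10Q)\rceil,\qquad m=d-Mk.$$

By (4), we have $M\asymp wN$, $1\le M\le N\le Q$ and $m\ge d/2$.

Let $\pi=\min\{1,g^2/(w^2\sigma^2)\}$, with $\pi=1$ if $\sigma=0$. For each query, draw an independent $\xi\sim\mathrm{Bernoulli}(\pi)$. Agent $i$ receives the gradient of

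$$x\mapsto g\varrho\Big(F_0+\frac{\mathbf 1_{i\in I}}wF_1+\frac\xi\pi\,\frac{\mathbf 1_{i\in J}}wF_2\Big)(x/\varrho).$$

Let $f_i$ be the expectation of this function. Then $f(x)=g\varrho F(x/\varrho)$.

By Lemma C.1, each $f_i$ is $L$-smooth, the variance is at most $\sigma^2$, and the gap is at most $\Delta$. Also $\|\nabla f_i(0)\|\le g/w\le\sqrt{2L\Delta}$ by (4). Only $2wn$ or fewer agents have gradients that differ from the common $F_0$ part, and they differ by at most $g/w$. Thus (5) holds with $\zeta^2=2g^2/w$.

Draw all keys and doors independently and uniformly from their spheres. In the rescaled coordinates, we use the following terms.

- A query *touches door $j$* if $\|y_j-s_j\|<1/2$. Every query touches door $0$.
- It *touches key $j$* if $\|z-a_j\|<1/2$.
- It *opens door $j$* if it is made by an agent of $J$, has $\xi=1$, and touches both key $j$ and door $j-1$.

A spherical cap $\{s:\langle s,u\rangle\ge b\}$ in $\mathbb R^k$, with $\|u\|=1$ and $0\le b<1$, has measure at most $e^{-kb^2/2}$ [25]. Hence a fixed point touches a given door with probability at most $e^{-3k/8}$, and a given key with probability at most $e^{-3d/16}$.

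Let $\tau_j$ be the starting time of the first query that touches door $j$. Set $\tau_j=\infty$ if there is none, and $\tau_0=0$.

**Doors must be opened.** Fix $j$. Modify the oracles by replacing $q_j$ with $0$ and deleting both the $j$-th $\psi$ term and the $j$-th term of $F_2$. The modified run is independent of $s_j$. The two oracles agree on every query that neither touches nor opens door $j$.

Suppose that $\tau_j<\infty$ and no query opening door $j$ has finished by time $\tau_j$. The two runs then agree up to $\tau_j$, so the modified run touches door $j$. This has probability at most $Qe^{-3k/8}$.

Since $MQe^{-3k/8}\le0.01$, the following holds for all $j$ with probability at least $0.99$:

$$\text{if }\tau_j<\infty,\text{ a query opening door }j\text{ starts and finishes within }[\tau_{j-1},\tau_j].\tag8$$

**Keys must travel.** Let $t_1=\delta(J,I)/10$, and suppose $t_1>0$, so that $I$ and $J$ are disjoint. Let $E_j$ be the event that $\tau_{j-1}\ge(j-1)t_1$ and that some agent of $J$ starts a query touching key $j$ before time $jt_1$.

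Modify the original oracles in a second way. Delete the $j$-th term of $F_2$ for all queries, and delete the $j$-th term of $F_1$ for queries started before $(j-1)t_1$. Both terms vanish near points that do not touch door $j-1$. The term of $F_2$ also vanishes near points that do not touch key $j$. On $E_j$, the two runs therefore agree until an agent of $J$ first touches key $j$.

Lemma C.2 applies to the modified run with $a=a_j$ and $t_0=(j-1)t_1$. Given all other randomness, the queries started by $J$ before $jt_1$ lie in a fixed set of at most $2^{d/10}Q$ points. By (4),

$$\sum_j\mathbb P(E_j)\le MQ\,2^{d/10}e^{-3d/16}\le Q^2e^{-d/10}\le0.01.$$

If (8) holds and no $E_j$ occurs, induction gives $\tau_j\ge jt_1$ for every $j$. This inequality is trivial when $t_1=0$.

**Conclusion.** Outside an event of probability $0.02$, the output can touch door $M$ only if all of the following hold:

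- $t\ge Mt_1$;
- $t\ge Mh_J$;
- the agents of $J$ have finished at least $M$ queries with $\xi=1$.

The expected number of such queries is at most $\pi wnt/h_J$. Hence, if

$$t<M\max\Big\{t_1,\ h_J,\ \frac{h_J}{10\pi wn}\Big\},$$

Markov's inequality shows that the output touches door $M$ with probability at most $0.12$. By Lemma C.1, $\mathbb E\|\nabla f(\hat x)\|\ge0.88\,g\varepsilon_0>\varepsilon$. The algorithm therefore fails for some fixed keys and doors. Substituting $M\asymp wN$ and $1/\pi\gtrsim w^2\sigma^2/\varepsilon^2$ completes the proof. ∎

### C.4 From sets to pairs

A set of agents may be able to supply a vector much faster than any one of its members can. The next lemma shows that $\Lambda$ nevertheless controls transfer times between individual agents.

**Lemma C.4 (core).** *There are an agent $o'$ and a set $\mathcal C$ with $|\mathcal C|\ge n/4$ such that $\delta(o',i)\lesssim\Lambda\log^2n$ for every $i\in\mathcal C$. This remains true if the maximum defining $\Lambda$ is restricted to sets of size at least $n/80$.*

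*Proof.* Let $H$ denote Shannon entropy. In round $k$ we maintain a set $S$ with $|S|\ge n/2$ and distributions $p_i$, $i\in S$, such that

$$\delta(i,p_i)\le80k\Lambda,\qquad H(p_i)\ge\frac k{1024\log n}.\tag9$$

In round $0$, take all agents and their point masses. Write $v_i=\sqrt{p_i}$, a unit vector in $\mathbb R^n$.

**Stopping.** Suppose some $o'\in S$ has $\|v_{o'}-v_i\|\le1/2$ for at least half of the agents $i\in S$. Let $\mathcal C$ be the set of these agents. By Cauchy–Schwarz, $\mathrm{TV}(p_{o'},p_i)\le\|v_{o'}-v_i\|$. Lemma A.1 then gives $\delta(o',i)\le320k\Lambda$ on $\mathcal C$, and we stop.

**Separating.** Otherwise, at least half of the ordered pairs in $S$ have $\|v_i-v_j\|>1/2$. Let $G$ be a standard Gaussian vector. Each such pair satisfies $|\langle G,v_i-v_j\rangle|\ge1/4$ with probability at least $0.6$. So with probability at least $0.2$, at least a tenth of all ordered pairs satisfy this inequality. With probability at least $1-n^{-6}$, all pairs also satisfy

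$$|\langle G,v_i-v_j\rangle|\le4\sqrt{\log n}\,\|v_i-v_j\|.$$

Fix $G$ with both properties. Let $r=\lceil|S|/40\rceil$, and let $I_1$ and $I_2$ contain the $r$ agents with the smallest and largest values of $\langle G,v_i\rangle$, respectively.

Fewer than a tenth of the pairs involve one of the $r-1$ smallest or $r-1$ largest values. The gap between the values on $I_1$ and those on $I_2$ is therefore at least $1/4$. Hence

$$\|v_i-v_{i'}\|^2\ge\frac1{256\log n}\qquad(i\in I_1,\ i'\in I_2).\tag{10}$$

**Mixing.** Both sets have size at least $n/80$. By the definition of $\Lambda$, fewer than $n/80$ agents $j$ have $\delta(j,I_1)>80\Lambda$, and the same holds for $I_2$. Let the next set $S$ consist of all agents within $80\Lambda$ of both. It has size at least $n/2$.

For such an agent $j$, choose $\nu_1$ on $I_1$ and $\nu_2$ on $I_2$ within transfer time $80\Lambda$ of $j$. Put $\nu=(\nu_1+\nu_2)/2$ and $p'_j=\sum_i\nu(i)p_i$. Lemma A.1 gives $\delta(j,p'_j)\le80(k+1)\Lambda$. Moreover,

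$$H(p'_j)-\sum_i\nu(i)H(p_i)=\sum_i\nu(i)\,\mathrm{KL}(p_i\,\|\,p'_j)\ge\sum_i\nu(i)\big\|v_i-\sqrt{p'_j}\big\|^2\ge\frac1{1024\log n}.$$

The last step pairs $i\sim\nu_1$ with $i'\sim\nu_2$, and uses (10) together with $\|v_i-u\|^2+\|v_{i'}-u\|^2\ge\frac12\|v_i-v_{i'}\|^2$.

Thus (9) holds in the next round. Entropy is at most $\log n$, so the process stops with $k\le1024\log^2n$. ∎

### C.5 Proofs of the main results

**Proof of Theorem 3.6.** The upper bound is Theorem 3.5. For the lower bound, put $\Phi=T^*/N$. By Lemma C.3, either $\Phi\gtrsim\theta$ and we are done, or

$$w\,\delta(J,I)+wh_J+\frac{w^2\sigma^2h_J}{n\varepsilon^2}\lesssim\Phi\qquad\text{whenever }|I|=|J|=wn.\tag{11}$$

In the latter case $\Lambda\lesssim\Phi$. Take $o'$ and $\mathcal C$ from Lemma C.4, and order the agents $j_1,\dots,j_n$ by decreasing $\delta(j,\mathcal C)$. Choosing $I=\mathcal C$ and $J=\{j_1,\dots,j_r\}$ gives $\delta(j_r,\mathcal C)\le4n\Lambda/r$. By Lemma A.1,

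$$\delta(j_r,o')\lesssim\Phi\Big(\frac nr+\log^2n\Big).\tag{12}$$

Next, let $h_{(r)}$ be the $r$-th largest computation time. Apply (11) with $I=J$ equal to the $r$ slowest agents. This gives

$$h_{(r)}\lesssim\frac nr\,\Phi,\qquad\frac{\sigma\sqrt{h_{(r)}}}{\varepsilon\sqrt n}\lesssim\frac nr\sqrt\Phi.\tag{13}$$

Average (12) and (13) over $r$, and use $\bar\delta\le\frac2n\sum_j\delta(j,o')$. Each of the three terms of $\theta$ is $O(\Phi\log^2n)$. ∎

**Proof of Corollary 3.7.** A single path gives $\delta(i,j)\le c$, so Theorem 3.5 gives the upper bound. A walk from $j$ to a set $I$ not containing $j$ must use one of the $O(1)$ links at $j$. Hence $\delta(j,I)\gtrsim c$, and $\theta\asymp1+c+\sigma^2/(n\varepsilon^2)$. Apply Lemma C.3 to two disjoint sets of size $\lfloor n/2\rfloor$. ∎

**Proof of Corollary 3.8.** For the upper bound, let $\beta=\varepsilon^2/(400\zeta^2)$ and choose $S$ attaining $\theta_\beta$. Run OMSGD with its hub, periods and averages defined from $S$. The other agents serve as relays, and $R$ and $\gamma$ are unchanged. By (5) and Cauchy–Schwarz,

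$$\Big\|\frac1{|S|}\sum_{i\in S}\nabla f_i-\nabla f\Big\|=\frac1{|S|}\Big\|\sum_{i\notin S}(\nabla f_i-\nabla f)\Big\|\le2\sqrt\beta\,\zeta=\frac\varepsilon{10}.$$

The bound in (7) therefore increases by at most $0.2\,\varepsilon$.

For the lower bound, Lemma C.3 applies to $T^*_\zeta$ whenever $w\ge w_0$, where $w_0\asymp\varepsilon^2/\zeta^2$. Since $\zeta\ge C\varepsilon$, we have $w_0\le1/80$. Repeat the proof of Theorem 3.6 with $\Phi=T^*_\zeta/N$ and with $\Lambda$ restricted to sets of size at least $w_0n$. Either $\Phi\gtrsim\theta\ge\theta_{2w_0}$, or Lemma C.4 applies and (12) and (13) hold for all ranks $r\ge w_0n$.

In the second case, remove the agents whose rank is below $w_0n$ in either ordering. Fewer than $2w_0n$ agents are removed, and averaging over the rest gives $\theta_{2w_0}\lesssim\Phi\log^2n$. Since $\theta_\beta$ is nonincreasing in $\beta$, the claim follows. ∎
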